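# Average Consensus by Linear Gossip with One Number per Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surplus-based gossip algorithm of Cai and Ishii computes the average on every strongly connected digraph by sending two numbers in each message. We ask where one number is enough. We consider all linear time-invariant one-way gossip algorithms with finite memory, allowing coefficients designed for the given network, and prescribe how many numbers each edge carries. Counting edges with this multiplicity, we prove that almost sure averaging is possible if and only if the digraph is strongly connected and, with directions ignored, has two edge-disjoint spanning trees. Mean-square averaging is possible if and only if reversing some directed cycles produces an out-branching and an in-branching that are edge-disjoint and share their root. The second condition is strictly stronger. The first can be tested in polynomial time, whereas the second is NP-complete.

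## I. Introduction

This paper determines how much a message must carry for a network to compute an exact average by *linear one-way gossip*. In this mode of communication, one randomly chosen edge is active at a time, and its sender gets no reply.

One number per message suffices in the two classical settings. Pairwise gossip on an undirected graph exchanges only states [2]. A synchronous iteration does the same on any strongly connected digraph, once doubly stochastic weights have been found [3]. When communication is both asynchronous and one-way, however, mixing states generally gives a random limit [4]. Push-sum and weighted gossip recover the average by sending two numbers and dividing [5], [6]. Cai and Ishii [1] gave a linear algorithm, which sends a state and a "surplus"; see [7] for a broadcast version. They study both mean-square and almost sure convergence, and obtain the same condition, strong connectivity, for each.

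We ask whether the second number is needed. To our knowledge, this question has not been studied. There is a natural sufficient condition. Push-pull methods can run their two variables on different subgraphs with a common root [8]. Likewise, given edge-disjoint in- and out-branchings with a common root, one can collect the sum along the first and distribute the average along the second.

The closest result we know concerns a different model, in which the designer orders the calls, each edge is used at most once, and a message may have any size. Spreading every value to all $n$ agents then takes at least $2n-2$ calls [9]. Morawietz [10] recently proved that this is possible exactly when such a pair of branchings exists, and that recognizing these digraphs is NP-complete. In gossip averaging every edge is used infinitely often, so that result gives no necessary condition. Indeed, the pair of branchings turns out not to be necessary.

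Our contribution is a necessary and sufficient condition for each of the two notions of convergence. Both hold for arbitrary message lengths on individual edges and cover every linear time-invariant algorithm with finite memory. They show that the division of labor in [1] cannot be avoided: there must be room for one spanning tree that compares states and another that carries surplus. They also separate the two notions. On a directed cycle of four agents whose edges carry 2, 1, 2, 1 numbers, some algorithm in this class converges almost surely, but none converges in mean square.

The class of algorithms matters. A message counter or a one-bit tag lets one edge alternate between two roles, and such switching rules are outside the class. Our constructions use global knowledge at the design stage, and we make no claim about their speed.

For necessity, we extract a matrix-valued flow from an arbitrary algorithm and find the trees by expanding determinants. The rank argument is related to the substitution method of algebraic complexity, applied to a tensor studied by Strassen [11]. For sufficiency in mean square, we use the stabilization theorem of Wang and Davison [12].

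Section II states the problems. Sections III and IV treat almost sure and mean-square averaging. Section V examines special topologies, Section VI gives examples, and Section VII concludes.

*Notation.* Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector and $J:=\mathbf 1\mathbf 1^T/n$. The $n\times n$ matrix $\Delta_i$ has a one in position $(i,i)$ and zeros elsewhere. We write $[X,Y]:=XY-YX$, and $z-X$ for $zI-X$.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without selfloops on $\mathcal V=\{1,\dots,n\}$, $n>1$. An edge $e=(j,i)$ leads from $j$ to $i$ and has a positive integer *width* $\kappa_e$. We view it as $\kappa_e$ parallel *channels*. Let $K$ be the total number of channels, and let $d_i^{\rm out}$ and $d_i^{\rm in}$ count those leaving and entering $i$.

A *link* $f=\{i,j\}$ is an unordered pair of adjacent nodes; we write $e\in f$ for an edge between them. A link is *thin* if it has exactly one channel, counting both directions. An *out-branching* is a spanning tree directed away from its root, and an *in-branching* is one directed toward its root.

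As in [1], the active edges are independent over time, and $e$ is chosen with probability $p_e>0$. Node $i$ has a datum $u_i\in\mathbb R$.

**Definition 1.** In a *linear gossip algorithm*, node $i$ keeps a vector $\xi_i$ of any finite dimension. It starts from $\xi_i(0)=b_iu_i$ and outputs $x_i=c_i\xi_i$. When $e=(j,i)$ is active, $j$ sends $\mu=P_e\xi_j\in\mathbb R^{\kappa_e}$, and the updates are
$$\xi_j\leftarrow A_e\xi_j,\qquad \xi_i\leftarrow A_e'\xi_i+R_e\mu. \tag{1}$$
Other nodes do nothing. The coefficients are real and constant in time, and may depend on $\mathcal G$, the widths and the probabilities.

The algorithm achieves *almost sure* (resp. *mean-square*) *average consensus* if, for every $u$, $x(k)\to Ju$ almost surely (resp. in mean square). Nothing is required of the internal variables, which may even diverge. The gossip algorithm of [1] has this form, with all widths equal to two.

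Stack the memories, so that $\xi(0)=Bu$, $x=C\xi$, and (1) reads $\xi\leftarrow M_e\xi$. Put $N_e:=M_e-I$. This matrix vanishes outside the blocks of the two ends of $e$. It is a block-diagonal matrix plus $R_eP_e$, where $R_e$ and $P_e$ are padded with zeros.

*Problem 1.* For which digraphs and widths does some linear gossip algorithm achieve almost sure average consensus?

*Problem 2.* For which does one achieve mean-square average consensus?

Both answers use the following notion.

**Definition 2.** A *tree pair* $(T_x,T_s)$ consists of two disjoint sets of channels, each a spanning tree when directions are ignored. The other channels are *spare*. The pair is *matched* if each spare channel can be assigned to one of its ends so that
$$\deg_{T_x}(i)+\#\{\text{spare channels assigned to }i\}=d_i^{\rm out}\quad\text{for all }i. \tag{2}$$

## III. Almost Sure Averaging

This section solves Problem 1. We describe an algorithm built on a tree pair, and then show that every solution requires one.

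### A. Algorithm Description

Let $\mathcal G$ be strongly connected with a tree pair $(T_x,T_s)$. Give each channel $a$ a real *label* $m_a$, and put
$$x_i:=u_i+\sum_{a\in T_s\text{ entering }i}m_a-\sum_{a\in T_s\text{ leaving }i}m_a. \tag{3}$$
A label on $T_s$ thus plays the role of the total surplus transferred. Consider the $K$ equations
$$m_a=x_i\quad(a\in T_x,\ i\text{ an end of }a),\qquad m_a=0\quad(a\text{ spare}). \tag{4}$$
An equation of the first kind is *owned* by $i$, and one of the second kind by a chosen end of $a$.

Every solution has $x=Ju$, because $T_x$ is connected and $\sum x_i=\sum u_i$. If $u=0$, then $x=0$, and removing the leaves of $T_s$ one at a time gives $m=0$. Hence (4) has a unique solution $m^*$ for each $u$. Its vector of residuals is
$$\rho=\Gamma(m-m^*),\qquad \Gamma\text{ a fixed invertible matrix}. \tag{5}$$

Node $i$ stores $u_i$, the labels of its outgoing channels, and copies $\hat m_a$ of the labels of its incoming channels. An active edge transmits its $\kappa_e$ labels, which overwrite the copies. The node evaluates its output (3) and its own residuals using the copies. It also has a scratch vector $q_i\in\mathbb R^K$ and a register $o_a$ for each incoming channel. Everything except $u_i$ starts at zero. The *target* is the configuration
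$$m=\hat m=o=m^*,\qquad q=0.$$

We first give a finite program of local linear instructions that reaches the target from any configuration, provided the copies are refreshed before each instruction.

1. Each node writes its residuals into the corresponding entries of its scratch vector.
2. Each of these entries is passed to all nodes along directed paths. Entry $l$ crosses a channel $a$ from $j$ to $i$ by four instructions:
$$o_a\leftarrow\hat m_a;\qquad m_a\leftarrow m_a+q_{j,l};\qquad q_{i,l}\leftarrow\hat m_a-o_a;\qquad m_a\leftarrow m_a-q_{j,l}.$$
3. Each node $i$ subtracts $(\Gamma^{-1}q_i)_a$ from each of its outgoing labels $m_a$.
4. Each node sets $q_i\leftarrow0$ and $o_a\leftarrow\hat m_a$.

After step 2, the labels have their original values and every $q_i$ equals $\rho$. So the program is correct by (5). Moreover, *each single instruction leaves the target unchanged*.

An algorithm of the form (1) has no program counter, so we let the order of activations trigger the instructions. Number them $t=5,6,\dots,t_*$ in program order. For each node $i$, fix an incoming edge $\alpha_i$ and an outgoing edge $\beta_i$. For each instruction $t$ of node $i$, add a delay line with vector-valued cells $0,\dots,t$, initially zero, operated as follows.

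- When $\alpha_i$ is active, every cell moves up one place. The last is discarded, and cell $0$ is cleared.
- When $\beta_i$ is active, the node computes the increment that instruction $t$ would make to its registers. It adds the content of cell $t$ to the registers, clears the line, and puts the new increment in cell $0$.

These updates have the form (1). An increment computed at one activation of $\beta_i$ is applied at the next one exactly when $\alpha_i$ was active $t$ times in between.

### B. Convergence Result

**Theorem 1.** *Some linear gossip algorithm achieves almost sure average consensus if and only if $\mathcal G$ is strongly connected and has a tree pair. In that case the algorithm above reaches the average in finite time with probability one. The condition is necessary even for convergence in probability.*

In particular, at least $2n-2$ channels are needed, however much memory the agents have. A synchronous iteration needs only the $n$ channels of a directed cycle. The condition can be tested in polynomial time [13].

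### C. Proof of Theorem 1

Necessity rests on three lemmas. The first removes internal variables that cannot be reached or observed.

Let $\mathcal R$ be the smallest subspace containing the range of $B$ and invariant under all $M_e$. Let $\mathcal N$ be the largest subspace of $\mathcal R\cap\ker C$ invariant under all $M_e$. The matrices $M_e,B,C$ induce maps for the *reduced space* $\mathcal R/\mathcal N$, which we denote by the same letters. If $X$ is built from $I$ and the $N_e$ by linear combinations, products and inverses, then $CXB$ has the same value in both spaces. Let $Z_k$ be the product of the first $k$ update matrices.

**Lemma 1.** *Suppose that $x(k)\to Ju$ in probability for every $u$. On the reduced space, $Z_k$ then converges in probability to a deterministic matrix $Z$ with*
$$N_eZ=ZN_e=0\quad(e\in\mathcal E),\qquad CZB=J. \tag{6}$$
*If $E\|x(k)-Ju\|\to0$ for every $u$, then also $E[Z_k]\to Z$.*

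*Proof.* Let $U,U'$ be fixed products of update matrices. The matrix $CUZ_kU'B$ is distributed as the output map of a longer run, conditioned on its first and last few edges. The conditioning event has positive probability independent of $k$. Hence $CUZ_kU'B\to J$ in the assumed sense.

The columns of the matrices $U'B$ span the reduced space, and the rows of the matrices $CU$ span its dual. Thus $Z_k\to Z$ in the same sense, where $CUZU'B=J$ for all $U,U'$. This identity gives (6). ∎

Call a family of $n\times n$ matrices $\Phi_{i,f}$, indexed by the links $f$ and their ends $i$, a *flow* if
$$\Phi_{i,f}=-\Phi_{j,f}\quad(f=\{i,j\}),\qquad \sum_{f\ni i}\Phi_{i,f}=J\Delta_i-\Delta_iJ. \tag{7}$$
Let $\phi_f$ denote the first row of $\Phi_{i,f}$, where $i$ is the smaller end of $f$.

**Lemma 2.** *For every flow there is a spanning tree $T$ of links such that the rows $\phi_f$, $f\in T$, together with $\mathbf 1^T$, form a basis.*

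*Proof.* Let $\partial$ be the signed node-link incidence matrix without the row of node $1$. Let $\phi$ be the matrix with rows $\phi_f$. By (7), $\partial\phi u=(u_2,\dots,u_n)^T/n$. This map is invertible on $\mathbf 1^\perp$.

By the Cauchy–Binet formula, some set $T$ of $n-1$ links has a nonzero minor both in $\partial$ and in $\phi|_{\mathbf 1^\perp}$. The first property makes $T$ a spanning tree, and the second gives the basis. ∎

**Lemma 3.** *If $x(k)\to Ju$ in probability for every $u$, then there is a flow that has rank at most one on every thin link.*

*Proof.* Work on the reduced space. Each $Z_k-I$ lies in the span of the nonempty products of the $N_e$. This span is closed, so it contains $Z-I$. Fix such an expansion of $Z-I$, and write
$$ZB=B+\sum_f\sigma_f,\qquad CZ=C+\sum_f\tau_f.$$
Here $\sigma_f$ collects the terms whose leftmost factor is an $N_e$ with $e\in f$, and $\tau_f$ those whose rightmost factor is. Define
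$$V_i:=B\Delta_i+\sum_{f\ni i}\sigma_f,\qquad W_i:=\Delta_iC+\sum_{f\ni i}\tau_f,\qquad \Phi_{i,f}:=\tau_fV_i-W_i\sigma_f.$$

We verify (7). The original block structure gives $N_eN_{e'}=0$ for disjoint edges, and $N_eB\Delta_i=0$ and $\Delta_iCN_e=0$ when $i$ is not an end of $e$. Since $CB$ is diagonal,
$$\sum_{f\ni i}\Phi_{i,f}=(J-CB)\Delta_i-\Delta_i(J-CB)=J\Delta_i-\Delta_iJ.$$
For $e\in f=\{i,j\}$, the same relations and (6) give $N_e(V_i+V_j)=N_e\sigma_f$ and $(W_i+W_j)N_e=\tau_fN_e$. Hence
$$\Phi_{i,f}+\Phi_{j,f}=\tau_f\sigma_f-\tau_f\sigma_f=0.$$

Now let $f$ be thin, with edge $e=(j,i)$, and put $N:=N_e$. Substitute $B=\sum_lB\Delta_l$ in the expansion of $ZB$. Each term then has the form $N^rS$ with $r\ge0$, where $S$ either is a multiple of some $B\Delta_l$ or begins with some $N_{e'}$, $e'\ne e$. Say that the term is *at* $l$ in the first case, and at the ends of $e'$ in the second. No term is at both $i$ and $j$. A term at neither has $NS=0$.

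For $l\in\{i,j\}$, let $\tilde V_l(z):=\sum z^rS$, summed over the terms at $l$. Then $\tilde V_l(0)=V_l-\sigma_f$. Define $\tilde W_l(z)$ symmetrically from $CZ$, so that $\tilde W_l(0)=W_l-\tau_f$.

Put $X(z):=N(z-N)^{-1}$. Since $NZB=0$,
$$X(\tilde V_i+\tilde V_j)=\sum N(z-N)^{-1}(z^r-N^r)S.$$
The right side is a polynomial in $z$, whose value at zero is $\sum_{r\ge1}N^rS=\sigma_f$. Similarly, $(\tilde W_i+\tilde W_j)X\to\tau_f$ as $z\to0$. Therefore
$$\Phi_{i,f}=\tau_f\tilde V_i(0)-\tilde W_i(0)\sigma_f=\lim_{z\to0}\big(\tilde W_jX\tilde V_i-\tilde W_iX\tilde V_j\big). \tag{8}$$

Evaluate the last two products in the original space. There $X$ vanishes outside the blocks of $i$ and $j$. The matrices $\tilde V_i,\tilde W_i$ have zero $j$-block, and $\tilde V_j,\tilde W_j$ have zero $i$-block. So the two products involve only the blocks
$$X_{ji}=0,\qquad X_{ij}=z(z-N_{ii})^{-1}R_eP_e(z-N_{jj})^{-1},$$
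respectively. Since $\kappa_e=1$, (8) is a limit of matrices of rank at most one. ∎

*Proof of Theorem 1.* (Necessity) Every output must depend on every datum, so $\mathcal G$ is strongly connected. Take the flow of Lemma 3 and the tree $T$ of Lemma 2. Choose $u^*$ with $\mathbf 1^Tu^*=n$ and $\phi_fu^*=0$ for all $f\in T$.

On a thin link of $T$, every row of $\Phi_{i,f}$ is a multiple of $\phi_f\neq0$. Thus $\Phi_{i,f}u^*=0$ on such a link.

Let $\mathcal U$ be a nonempty proper subset of $\mathcal V$, with indicator vector $\mathbf 1_{\mathcal U}$. Summing (7) over $\mathcal U$ gives
$$\sum_{\substack{f=\{i,j\}\\ i\in\mathcal U,\ j\notin\mathcal U}}\Phi_{i,f}u^*=\Big(\frac1n\sum_{i\in\mathcal U}u_i^*\Big)\mathbf 1-\mathbf 1_{\mathcal U}\ne0.$$
So every cut is crossed by a link that is not a thin link of $T$. Form $T_s$ by taking one channel from each link of $T$. The remaining channels still cross every cut, and hence contain a spanning tree $T_x$.

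(Sufficiency) Let $\pi$ be a list containing each edge once. If instruction $t$ belongs to node $i$, let $\omega_t:=\beta_i\alpha_i^t\beta_i$. Consider the activation sequence
$$\pi\,\pi\,\omega_5\,\pi\,\omega_6\,\pi\cdots\omega_{t_*}\,\pi. \tag{9}$$

Take two consecutive occurrences of $\beta_i$ that are not the ends of a word $\omega_t$ of node $i$. The interval between them meets at most two copies of $\pi$ and at most one word, which belongs to another node. That word contains $\alpha_i$ at most twice. So the interval contains $\alpha_i$ at most four times, and no instruction is triggered.

Consequently, whatever the state before (9), the first $\pi$ disposes of the old contents of the delay lines, and the second refreshes all copies. The words $\omega_t$ then execute exactly the program, with a refresh after each instruction. The registers reach the target, and the last $\pi$ leaves all delay lines zero.

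No activation changes this state. With probability one, (9) eventually occurs. ∎

## IV. Mean-Square Averaging

We turn to Problem 2. The preceding algorithm waits for a rare sequence of activations, and its error may become very large meanwhile. On some digraphs this cannot be avoided.

### A. Algorithm Description

Suppose that $(T_x,T_s)$ is matched. Let the equation of each spare channel be owned by the end to which the channel is assigned. By (2), each node now owns exactly as many equations of (4) as it has outgoing labels. Group $m$ and $\rho$ into node blocks $m_{[i]}$ and $\rho_{[i]}$, both of size $d_i^{\rm out}$.

**Lemma 4** (Wang and Davison [12]). *Consider $\dot y=Ay+\sum_iB_iv_i$ with local measurements $C_iy$. Suppose that no number with nonnegative real part is an eigenvalue of $A+\sum_iB_iF_iC_i$ for all real matrices $F_i$. Then there are finite-dimensional linear time-invariant controllers, the $i$th producing $v_i$ from $C_iy$ alone, that make the closed loop asymptotically stable.*

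Apply this to $y=m-m^*$, with dynamics $\dot m_{[i]}=v_i$ and measurements $\rho_{[i]}$. Taking all $F_i=0$ gives the zero matrix, and taking all $F_i=I$ gives $\Gamma$. These have no common eigenvalue, so the lemma applies. Let $\eta$ consist of $m-m^*$ and the controller states. Then
$$\dot\eta=F\eta,\qquad F\text{ Hurwitz}. \tag{10}$$
Node $i$ can evaluate its part of the right side from $u_i$, its controller state, and the labels on its channels.

In the gossip algorithm, labels, copies and outputs are handled as in Section III-A. There are no scratch registers or delay lines, and the controller states start at zero. Each node $i$ again fixes an outgoing edge $\beta_i$, which exists by (2). After sending on $\beta_i$, it takes an Euler step of size $\epsilon/p_{\beta_i}$ for its part of (10), using its copies in place of the incoming labels.

### B. Convergence Result

**Theorem 2.** *Some linear gossip algorithm achieves mean-square average consensus if and only if $\mathcal G$ has a matched tree pair. In that case the algorithm above converges exponentially in mean square, and almost surely, for all sufficiently small $\epsilon>0$. The condition is necessary even if one asks only that $E\|x(k)-Ju\|\to0$ for every $u$.*

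Almost sure convergence with bounded second moments implies convergence in mean. Hence, without a matched tree pair, every linear gossip algorithm that achieves almost sure average consensus has $\sup_kE\|x(k)\|^2=\infty$ for some $u$.

The condition has two other useful forms. Write $c(T,\mathcal U)$ for the number of components of the forest that $T$ induces on $\mathcal U$.

**Proposition 1.** *(i) A matched tree pair exists if and only if reversing some channel-disjoint directed cycles produces an out-branching and an in-branching that are channel-disjoint and have a common root.*

*(ii) A tree pair is matched if and only if every nonempty proper set $\mathcal U\subset\mathcal V$ is entered by at least*
$$c(T_x,\mathcal U)+c(T_s,\mathcal V\setminus\mathcal U)-1 \tag{11}$$
*channels.*

*Proof.* (i) Orient $T_x$ away from any root, $T_s$ toward that root, and each spare channel away from its assigned end. The resulting out-degree of $i$ is the left side of (2). Two orientations have equal out-degrees exactly when they differ on a disjoint union of directed cycles. This proves both directions.

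(ii) The numbers $d_i^{\rm out}-\deg_{T_x}(i)$ sum to the number of spare channels. By Hall's theorem, the assignment exists if and only if their sum over each set $\mathcal W$ is at least the number of spare channels inside $\mathcal W$.

Put $\mathcal U=\mathcal V\setminus\mathcal W$. The inequality says that the number of channels entering $\mathcal U$ is at least the number of $T_x$-channels meeting $\mathcal W$, minus the number of $T_s$-channels inside $\mathcal W$. These two numbers are $|\mathcal W|+c(T_x,\mathcal U)-1$ and $|\mathcal W|-c(T_s,\mathcal W)$. ∎

*Remark 1.* If all widths are at least two, the two branchings can use separate channels. Both theorems then reduce to strong connectivity, the condition in [1]. On a connected symmetric digraph, width one suffices: use the two directions of a spanning tree.

### C. Proof of Theorem 2

We need a second flow, now tied to the expected messages. Put
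$$Q_f:=\sum_{e\in f}p_eN_e,\qquad Q:=\sum_fQ_f.$$
Let $\Pi_i$ be the projection onto the memory of node $i$ in the original space. For small $z>0$, define
$$V:=(z-Q)^{-1}B,\quad W:=C(z-Q)^{-1},\quad H(z):=zCV,\quad \Phi_{i,f}(z):=zW[Q_f,\Pi_i]V.$$

**Lemma 5.** *If $E\|x(k)-Ju\|\to0$ for every $u$, then, as $z\to0$, $H(z)\to J$ and the matrices $\Phi_{i,f}(z)$ converge to a flow.*

*Proof.* On the reduced space, $(I+Q)^k=E[Z_k]\to Z$ by Lemma 1. So $(z-Q)^{-1}-Z/z$ has no pole at zero there, and $H(z)\to J$.

In the original space, substitute $zV=B+QV$ and $zW=C+WQ$ to get
$$\Phi_{i,f}(z)=WQ_f\Pi_i(B+QV)-(C+WQ)\Pi_iQ_fV.$$
The two terms containing $Q_f\Pi_iQ_f$ cancel, and links not containing $i$ contribute nothing. Any other link $g\ni i$ shares only the node $i$ with $f$, so $Q_f\Pi_iQ_g=Q_fQ_g$ and $Q_g\Pi_iQ_f=Q_gQ_f$. Therefore
$$\Phi_{i,f}(z)=WQ_fB\Delta_i-\Delta_iCQ_fV+\sum_{g\ni i}W[Q_f,Q_g]V. \tag{12}$$

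The projection $\Pi_i$ no longer appears, so (12) can be evaluated on the reduced space. Every resolvent in it is adjacent to a factor $Q_f$ or $Q_g$, which annihilates its pole by (6). Hence the limit exists.

Finally, $\Pi_i+\Pi_j$ commutes with $Q_f$ for $f=\{i,j\}$, and
$$\sum_{f\ni i}\Phi_{i,f}(z)=zW[\Pi_i,z-Q]V=H(z)\Delta_i-\Delta_iH(z).$$
Letting $z\to0$ gives (7). ∎

*Proof of Theorem 2.* (Necessity) Apply Lemma 2 to the limit flow, obtaining a tree $T$. Let $Q^0$ be the block-diagonal part of $Q$. Fix $z>0$ so small that $z-Q$ and $z-Q^0$ are invertible, and that the rows $\phi_f(z)$, $f\in T$, form a basis together with any one row of $H(z)$.

*Step 1: a static network.* Give node $i$ the variables
$$\zeta_i:=\big(u_i,(\hat\mu_e)_{e\text{ entering }i}\big)\in\mathbb R^{1+d_i^{\rm in}}.$$
They determine $\xi_i$ through
$$(z-Q^0_{ii})\xi_i=b_iu_i+\sum_{e\text{ entering }i}p_eR_e\hat\mu_e,$$
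and hence determine $\mu_e:=P_e\xi_i$ for the edges leaving $i$. Call $\zeta$ *consistent* if $\hat\mu_e=\mu_e$ for all $e$. For each $u$ there is exactly one consistent $\zeta$, and it has $\xi=Vu$.

Each end of a link thus assigns a value to every channel of that link, and consistency says that the two ends agree. Since $[Q_f,\Pi_i]=\sum_{e\in f}\pm p_eR_eP_e$, the number $\phi_f(z)u$ is a fixed linear combination of the consistent values on $f$.

For $f\in T$ this combination is nonzero. Make the same change of coordinates at both ends of $f$, so that it becomes the value of one channel. Let $T_s$ consist of these channels.

Write $\lambda_{a,i}\zeta_i$ for the value that $i$ assigns to channel $a$ in the new coordinates. With $i,j$ denoting the ends of $a$, consider
$$\lambda_{a,i}\zeta_i=0,\ \ \lambda_{a,j}\zeta_j=0\quad(a\in T_s),\qquad \lambda_{a,i}\zeta_i-\lambda_{a,j}\zeta_j=0\quad(a\notin T_s). \tag{13}$$
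These are $K+n-1$ equations in $K+n$ unknowns. Their solutions are the consistent $\zeta$ with $\phi_f(z)u=0$ for all $f\in T$.

By the choice of $z$, the solutions form a line. If $\zeta^*$ spans it, every entry of $H(z)u^*$ is nonzero. The $i$th entry is $zc_i\xi_i^*$, so $\zeta_i^*\ne0$ for every $i$.

*Step 2: expanding a determinant.* Write $\zeta_i=t_i\zeta_i^*+\zeta_i'$, where $\zeta_i'$ lies in a fixed complement of dimension $d_i^{\rm in}$. After setting $t_1=0$, (13) becomes a nonsingular square system.

The variables $t_i$ occur only in the rows $a\notin T_s$. They occur there as $\gamma_a(t_i-t_j)$, where $\gamma_a=\lambda_{a,i}\zeta_i^*=\lambda_{a,j}\zeta_j^*$. Take the Laplace expansion along the columns of $t_2,\dots,t_n$. Some set $T_x$ of $n-1$ rows has a nonzero minor in these columns and a nonzero complementary minor. The first minor is a scaled incidence determinant, so $T_x$ is a spanning tree disjoint from $T_s$.

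In the complementary minor, each row of a spare channel is a sum of two rows, one supported at each end. By multilinearity, we can keep one summand from each such row so that the determinant stays nonzero. Every row is now supported at a single node, so node $i$ has exactly $d_i^{\rm in}$ rows:
$$\deg_{T_s}(i)+\#\{\text{spare channels kept at }i\}=d_i^{\rm in}.$$
Assign each spare channel to the end that was not kept. Subtracting the last identity from the total degree $d_i^{\rm in}+d_i^{\rm out}$ gives (2).

(Sufficiency) Put $\delta:=\hat m-m$. An activation of $e$ changes $\eta$ by $\epsilon(F_e\eta+G_e\delta)$, for fixed matrices with $\sum_ep_eF_e=F$. It sets the entries of $\delta$ on $e$ to zero, and then changes $\delta$ by minus the increment of $m$.

Choose a positive definite $Y$ with $F^TY+YF=-I$, and put $\mathcal L:=\eta^TY\eta+\|\delta\|^2$. For a constant $c$ independent of $\epsilon$, the conditional expected increment of $\mathcal L$ is at most
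$$-\epsilon\|\eta\|^2-\big(\min_ep_e\big)\|\delta\|^2+c\epsilon\|\delta\|(\|\eta\|+\|\delta\|)+c\epsilon^2(\|\eta\|+\|\delta\|)^2.$$
By Young's inequality, this is at most $-c'\epsilon\mathcal L$ for some $c'>0$ and all small $\epsilon$. Thus $E[\mathcal L]$ decays geometrically. Its sum over time is finite, so $\mathcal L\to0$ almost surely as well. By (3), $x-Ju$ is linear in $(\eta,\delta)$, which completes the proof. ∎

## V. Special Topologies

### A. Cyclic Digraphs

**Proposition 2.** *On a directed cycle with $n\ge3$, linear gossip can achieve almost sure average consensus if and only if at most two edges have width one. It can achieve mean-square average consensus if and only if some node is an end of every edge of width one.*

*Proof.* A spanning tree omits exactly one link, and each thin link must be omitted by one of the two trees. This gives the first claim.

If all thin edges meet one node, the two branchings rooted there can be placed on disjoint channels. Otherwise, either there are at least three thin edges and no tree pair, or there are exactly two and they are disjoint. In the latter case, let $\mathcal U$ consist of their heads. Both $\mathcal U$ and its complement induce disconnected subgraphs, so (11) is at least three. Only two channels enter $\mathcal U$. ∎

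### B. Balanced Digraphs

On a strongly connected digraph whose in- and out-degrees agree at each node, small equal weights solve the synchronous problem. For gossip, these digraphs already contain hard instances.

**Proposition 3.** *With all widths equal to one, deciding whether some linear gossip algorithm achieves mean-square average consensus is NP-complete. This holds even when $d_i^{\rm in}=d_i^{\rm out}\le2$ for all $i$.*

*Proof.* A tree pair and its assignment form a certificate. For hardness, we use Péroche's theorem [14]: it is NP-complete to decide whether the edges of a 4-regular graph split into two Hamiltonian cycles.

Given such a graph, replace every vertex by a complete graph on $\{1,2,3,4\}$, attaching one old edge to each new vertex. This preserves the answer. In one direction, each of the two Hamiltonian cycles uses exactly two of the four edges leaving a copy, so the copies can be contracted. In the other, suppose that one cycle is attached to a copy at $1,a$ and the other at $b,c$. Join them by the paths $1,b,c,a$ and $b,a,1,c$. By exchanging the names $b$ and $c$, we may assume $b\ne2$.

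In one copy, split vertex $1$ into two nodes. Node $v'$ keeps the outside edge and the edge to $2$, and node $v''$ keeps the other two. By the preceding choice, the answer is yes exactly when the new graph splits into two Hamiltonian paths from $v'$ to $v''$.

The new graph has $n$ nodes, $2n-2$ edges and even degrees. Give it a balanced orientation. A tree pair leaves no spare channels, and (2) says that both trees have degree one at $v',v''$ and degree two elsewhere. So a matched tree pair is exactly such a pair of paths. ∎

## VI. Examples

All widths in this section are one. Let $\mathcal T$ be the digraph on $\{1,2,3,4\}$ with an edge $(i,j)$ whenever $i<j$.

*Example 1 (almost sure but not mean-square averaging).* Join two copies of $\mathcal T$ by the edges $(4,1')$ and $(4',1)$. The result is strongly connected. Split each copy into two spanning paths and give one joining edge to each tree. This is a tree pair, so Theorem 1 applies.

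There are $14=2n-2$ edges, so any tree pair uses all of them. Each tree then has three edges in each copy, and these form a path, because the complement of a star contains a triangle. Nodes $1$ and $1'$ have out-degree three, so (2) forces both joining edges into $T_x$. This disconnects $T_s$. Hence no tree pair is matched.

*Example 2 (cycle reversal is needed).* Add to $\mathcal T$ a node $5$ and the edges $(4,5)$ and $(5,1)$. The set $T_x=\{(5,1),(1,2),(1,3),(2,4)\}$ and its complement form a matched pair.

Disjoint branchings with a common root must be rooted at $5$. Otherwise, $(5,1)$ belongs to the in-branching, which forces the root to be $1$, while $(4,5)$ belongs to the out-branching, which forces it to be $4$.

Now glue two copies of this digraph at node $1$. The union of the two matched pairs is matched, so mean-square averaging is possible. Yet there are no disjoint branchings with a common root, since their restrictions to one of the copies would be rooted at $1$. By [10], no schedule using each edge once can spread every datum to every node of this digraph, even with messages of unlimited size.

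## VII. Conclusions

We have characterized the digraphs and message lengths that admit exact averaging by linear time-invariant one-way gossip with finite memory. Almost sure averaging requires strong connectivity and two disjoint spanning trees. Mean-square averaging also requires the trees to fit the out-degrees. The conditions coincide when every message carries two numbers, as in [1], but for scalar messages they differ, and the second is NP-complete.

Two questions remain open. One is how fast mean-square averaging can be when cycle reversal is needed. The other is the corresponding characterization for broadcast gossip, where one transmitted number reaches all out-neighbors.
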